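# A SHORT PROOF OF THE STABLE RECONSTRUCTION OF STRONGLY-DECAYING BLOCK SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Wang showed that the block generalized orthogonal matching pursuit (BgOMP) algorithm stably reconstructs a strongly-decaying block sparse signal under $l_2$-bounded noise. Their theorem assumes that the block restricted isometry constant satisfies $\delta_{NK+1}<\sqrt2/2$, that the decay is fast enough, and that the nonzero blocks are large enough relative to the noise. Here $K$ is the block sparsity and $N$ is the number of blocks selected per iteration. We give a short, self-contained proof of this theorem. The main step applies the Cauchy–Schwarz inequality to the difference between the current error and the correlation vector. With decay and magnitude conditions of the same form, the proof covers $\delta_{NK+1}<\sqrt{N/(N+1)}$ and halves the error bound.

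**Key words** compressed sensing; strongly-decaying signal; block sparsity; block generalized OMP; block-RIP

**2020 MR Subject Classification** 94A12

## 1 Introduction

The basic problem of compressed sensing [1, 2] is to find a sparse signal $x\in\mathbb R^n$ from the measurements

$$y=\Phi x+v,\qquad \|v\|_2\le\epsilon, \tag{1.1}$$

where the sensing matrix $\Phi\in\mathbb R^{m\times n}$ is known and the noise $v$ is not. In the block model, $n=Ld$ and $x$ is divided into consecutive blocks $x[1],\dots,x[L]\in\mathbb R^d$. The corresponding column blocks of $\Phi$ are $\Phi[1],\dots,\Phi[L]$. A vector with at most $K$ nonzero blocks is called block $K$-sparse.

The block restricted isometry constant $\delta_K$ of $\Phi$ [3] is the least nonnegative number such that

$$(1-\delta_K)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta_K)\|u\|_2^2 \tag{1.2}$$

for every block $K$-sparse $u$. When $\delta_K<1$, one says that $\Phi$ has the block restricted isometry property (block-RIP) of order $K$.

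The BgOMP algorithm [4] selects $N$ blocks at a time, where $1\le N\le L$. For $N=1$ it is block orthogonal matching pursuit (BOMP), and for $N=d=1$ it is orthogonal matching pursuit (OMP).

---

**Algorithm 1** BgOMP algorithm

**Input:** $y$, $\Phi$, $N$, $\epsilon$.

**Initialize:** $k=0$, $\Lambda^0=\emptyset$, $x^0=0$, $r^0=y$.

**While** $\|r^k\|_2>\epsilon$:

Step 1: Choose a set $W$ of $N$ indices $j\in\{1,\dots,L\}$ with the largest values of $\|\Phi[j]^Tr^k\|_2$, breaking ties arbitrarily.

Step 2: Set $\Lambda^{k+1}=\Lambda^k\cup W$.

Step 3: Let $x^{k+1}$ minimize $\|y-\Phi u\|_2$ over all $u$ whose blocks vanish outside $\Lambda^{k+1}$.

Step 4: Set $r^{k+1}=y-\Phi x^{k+1}$ and increase $k$ by one.

**Output:** $\hat x=x^k$.

---

Let $\sigma>1$. Following [5, 6], a block $K$-sparse signal is called *$\sigma$-strongly-decaying* if its $K$ largest block norms $a_1\ge\dots\ge a_K\ge0$ satisfy

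$$a_i\ge\sigma a_{i+1},\qquad 1\le i\le K-1. \tag{1.3}$$

Davenport and Wakin [5] proved that, without noise, OMP recovers every $K$-sparse signal if $\delta_{K+1}<1/(3\sqrt K)$. Maleh [7] and Mo and Shen [8] relaxed the bound to $1/(1+\sqrt K)$, and Mo [9] obtained the sharp bound $1/\sqrt{K+1}$. Chen and Ge [10] established the corresponding sharp condition $\delta_{NK+1}<1/\sqrt{1+K/N}$ for BgOMP. For signals with sufficiently fast decay and sufficiently large nonzero blocks, Wen, Zhou, Liu, Lai and Tang [6, Theorem 3] showed that $\delta_{K+1}<\sqrt2/2$ guarantees stable recovery by BOMP. Yang and Wang [11, Theorem 3.4] extended this to BgOMP, with $\delta_{NK+1}<\sqrt2/2$.

The proofs in [6, 9, 10, 11] all rest on Mo's identity

$$\|B(u+w)\|_2^2-\|B(\alpha^2u-w)\|_2^2=(1-\alpha^4)\|Bu\|_2^2+2(1+\alpha^2)\langle Bu,Bw\rangle, \tag{1.4}$$

applied with a tuned parameter $\alpha$ and a specially constructed vector $w$. In [6, 11], the matrix $B$ is a projected submatrix of $\Phi$, so a restricted isometry lemma for projected matrices is also required. The correlations of the noise with the correct and incorrect blocks are then estimated in a further step.

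In this paper we prove the theorem of Yang and Wang without (1.4), constructed test vectors or projected matrices. Let $h=x-x^k$ be the current error and $g=\Phi^Tr^k$ the correlation vector. The block-RIP says that $g$ is close to $h$ on any small set of blocks containing the support of $h$. We show that if an iteration selects no new correct block, then $g$ is far from $h$ on one such set. This second fact involves neither the matrix nor the noise, and comparing the two facts gives the theorem.

Several ingredients come from earlier work. Comparing $g$ with $h$ on a union of supports, and combining two disjoint pieces by the Cauchy–Schwarz inequality, is the method of Foucart's analysis of hard thresholding pursuit [12]. An entrywise comparison for OMP appears in [5], and the residual is written as $\Phi h+v$ in [7]. We count indices as in [10, 11], and we use the decay through an $l_1/l_2$ ratio as in [6, 13]. Our contribution is to show, by Lemma 3.1, that this comparison gives directly the constant previously obtained from (1.4).

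Section 2 fixes the notation and proves two known estimates. Section 3 contains the selection lemma, the theorem and its proof.

## 2 Preliminaries

**Notations** For $T\subset\{1,\dots,L\}$, we write $u[T]$ and $\Phi[T]$ for the subvector and submatrix formed by the blocks indexed by $T$. A vector is *supported in* $T$ if all its other blocks vanish. The block support of the signal is $S=\{i:x[i]\ne0\}$. The mixed $l_2/l_1$-norm is $\|u\|_{2,1}=\sum_i\|u[i]\|_2$.

As in [6, 11], put

$$\varphi_K(t)=\frac{(t^K-1)(t+1)}{(t^K+1)(t-1)}=\frac{(1+t+\dots+t^{K-1})^2}{1+t^2+\dots+t^{2(K-1)}},\qquad t>1. \tag{2.1}$$

For $1<z<K$, let $\varphi_K^{-1}(z)$ be the solution $t>1$ of $\varphi_K(t)=z$. A solution exists because $\varphi_K$ tends to $K$ as $t\to1$ and to $1$ as $t\to\infty$. It is unique [6, Lemma 5], although our proof does not use this. For $z\ge K$, set $\varphi_K^{-1}(z)=1$.

The first lemma is standard; see, for example, [12] for $d=1$.

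**Lemma 2.1** Let $\delta=\delta_M<1$, let $h$ be supported in a set $T$ with $|T|\le M$, and let $g=\Phi^T(\Phi h+v)$ with $\|v\|_2\le\epsilon$. Then

$$\|(h-g)[T]\|_2\le\delta\|h\|_2+\sqrt2\,\epsilon. \tag{2.2}$$

**Proof** We have

$$(h-g)[T]=\bigl(I-\Phi[T]^T\Phi[T]\bigr)h[T]-\Phi[T]^Tv.$$

By (1.2), the eigenvalues of the symmetric matrix $\Phi[T]^T\Phi[T]$ lie in $[1-\delta,1+\delta]$. The matrices multiplying $h[T]$ and $v$ therefore have operator norms at most $\delta$ and $\sqrt{1+\delta}\le\sqrt2$, respectively. □

The second lemma is known from [6, 13]. We prove it with the classical identity behind Chebyshev's sum inequality.

**Lemma 2.2** If $t>1$ and $u$ is a $t$-strongly-decaying block $K$-sparse vector, then

$$\|u\|_{2,1}^2\le\varphi_K(t)\|u\|_2^2. \tag{2.3}$$

**Proof** Let $a_1\ge\dots\ge a_K$ be the $K$ largest block norms of $u$, and let $b_i=t^{K-i}$. For $i<j$ we have $b_i>b_j$ and, by the decay, $a_ib_j\ge a_jb_i$. Hence

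$$\|b\|_1\langle a,b\rangle-\|a\|_1\|b\|_2^2=\sum_{i<j}(b_i-b_j)(a_ib_j-a_jb_i)\ge0.$$

Since $\langle a,b\rangle\le\|a\|_2\|b\|_2$, this gives $\|a\|_1\le\|a\|_2\|b\|_1/\|b\|_2$. Now square and use (2.1). □

## 3 Main Results

We begin with the selection lemma, which concerns two arbitrary vectors. In the application, $\Lambda$ will be the set of indices already selected, and $U$ the set of correct indices still missing.

**Lemma 3.1** Let $\Lambda$ and $U$ be disjoint index sets and let $\tau\ge0$. Suppose that $h\ne0$ is supported in $\Lambda\cup U$ and that

$$g[\Lambda]=0,\qquad \|h[U]\|_{2,1}\le\sqrt\tau\,\|h\|_2.$$

Let $W$ index $N$ blocks of $g$ of largest norm. If $W\cap U=\emptyset$, then

$$\|h\|_2\le\sqrt{1+\tau/N}\;\|(h-g)[\Lambda\cup U\cup W]\|_2. \tag{3.1}$$

**Proof** Put $p=\|(h-g)[\Lambda\cup U]\|_2$ and $q=\|g[W]\|_2=\|g[W\setminus\Lambda]\|_2$. The set $W\setminus\Lambda$ is disjoint from $\Lambda\cup U$, so $h$ vanishes on it, and

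$$p^2+q^2=\|(h-g)[\Lambda\cup U\cup W]\|_2^2.$$

No index $i\in U$ lies in $W$, so $\|g[i]\|_2\le q/\sqrt N$ for all $i\in U$. Using $g[\Lambda]=0$ and the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
\|h\|_2^2&=\langle h,h-g\rangle+\sum_{i\in U}\langle h[i],g[i]\rangle\\
&\le\|h\|_2\bigl(p+\sqrt{\tau/N}\,q\bigr)\le\|h\|_2\sqrt{1+\tau/N}\,\sqrt{p^2+q^2}.
\end{aligned}
$$

Dividing by $\|h\|_2$ gives (3.1). □

**Theorem 3.2** In (1.1), let $x\neq0$ be a $\sigma$-strongly-decaying block $K$-sparse signal with block support $S$, and write $\delta=\delta_{NK+1}$. Suppose that a number $s$ satisfies

$$\delta<s<\sqrt{\frac{N}{N+1}},\qquad \varphi_K^{-1}\bigl((s^{-2}-1)N\bigr)\le\sigma, \tag{3.2}$$

and that

$$\min_{i\in S}\|x[i]\|_2>\frac{2\epsilon}{1-\delta\sqrt{1+\min\{s^{-2}-1,\ |S|/N\}}}. \tag{3.3}$$

Then every iteration of Algorithm 1 selects at least one new index of $S$. The algorithm stops exactly when all of $S$ has been selected, and thus after at most $|S|$ iterations. Its output satisfies

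$$\|\hat x-x\|_2\le\frac{\epsilon}{\sqrt{1-\delta}}. \tag{3.4}$$

**Proof** Put

$$z=(s^{-2}-1)N,\qquad \kappa=\sqrt{1+\min\{z,|S|\}/N},\qquad \mu=\min_{i\in S}\|x[i]\|_2.$$

By (3.2), $z>1$ and $\kappa\delta\le\delta/s<1$. Thus (3.3) reads

$$(1-\kappa\delta)\mu>2\epsilon. \tag{3.5}$$

For every $U\subset S$ we have

$$\|x[U]\|_{2,1}^2\le\min\{z,|U|\}\,\|x[U]\|_2^2. \tag{3.6}$$

Indeed, the Cauchy–Schwarz inequality gives the factor $|U|$, which suffices if $z\ge K$. If $z<K$, then $t=\varphi_K^{-1}(z)$ lies in $(1,\sigma]$. Setting the blocks of $x$ outside $U$ to zero leaves a $t$-strongly-decaying vector, so Lemma 2.2 gives the factor $\varphi_K(t)=z$.

We now argue by induction. Suppose that $k\ge0$ iterations have been performed and that each selected a new index of $S$. Write

$$\Lambda=\Lambda^k,\qquad U=S\setminus\Lambda,\qquad h=x-x^k,\qquad g=\Phi^Tr^k.$$

Then $h$ is supported in $\Lambda\cup U=\Lambda\cup S$, and $r^k=\Phi h+v$. The normal equations of Step 3 give $g[\Lambda]=0$. Moreover, $k\le K-|U|$, and each iteration added at most $N-1$ indices outside $S$. Hence

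$$|\Lambda\cup U|\le K+(N-1)k\le NK-(N-1)|U|. \tag{3.7}$$

In particular, $\|\Phi h\|_2\ge\sqrt{1-\delta}\,\|h\|_2$.

*Case 1: $U\ne\emptyset$.* Since $h[U]=x[U]$, we have $\|h\|_2\ge\sqrt{|U|}\,\mu$. As $\sqrt{1-\delta}\ge1-\kappa\delta$, it follows from (3.5) that

$$\|r^k\|_2\ge\sqrt{1-\delta}\,\mu-\epsilon>\epsilon.$$

So the algorithm continues and selects a set $W$. By (3.7), the set $T=\Lambda\cup U\cup W$ has at most $NK+1$ elements.

Suppose that $W\cap U=\emptyset$. By (3.6), Lemma 3.1 applies with $\tau=\min\{z,|U|\}$. Note that $1+\tau/N$ is at most $\kappa^2$ and also at most $2|U|$. Lemmas 3.1 and 2.1 therefore give

$$\|h\|_2\le\sqrt{1+\tau/N}\,\bigl(\delta\|h\|_2+\sqrt2\,\epsilon\bigr)\le\kappa\delta\|h\|_2+2\sqrt{|U|}\,\epsilon.$$

Since $\|h\|_2\ge\sqrt{|U|}\,\mu$, this implies $(1-\kappa\delta)\mu\le2\epsilon$, contrary to (3.5). Thus iteration $k+1$ also selects a new index of $S$.

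*Case 2: $U=\emptyset$.* Now $h$ is supported in $\Lambda$, so $\langle\Phi h,r^k\rangle=\langle h,g\rangle=0$. Since $v=r^k-\Phi h$,

$$\|r^k\|_2^2+(1-\delta)\|h\|_2^2\le\|r^k\|_2^2+\|\Phi h\|_2^2=\|v\|_2^2\le\epsilon^2.$$

Hence the algorithm stops, and (3.4) holds.

Each occurrence of Case 1 decreases $|U|$, so Case 2 is reached after at most $|S|$ iterations. □

**Remark 3.3** Theorem 3.2 contains [11, Theorem 3.4]. That theorem assumes (3.2) and (3.3) with $s<\sqrt2/2$, and $\sqrt2/2\le\sqrt{N/(N+1)}$ for every $N\ge1$. It also assumes

$$\sigma>\varphi_K^{-1}(\delta^{-2}-1),\qquad \varphi_K^{-1}\bigl((\delta^{-2}-1)N\bigr)<\varphi_K^{-1}\bigl((s^{-2}-1)N\bigr),$$

which we do not need. Its error bound is twice the bound in (3.4).

In (3.3), the factor $\delta$ stands outside the square root, as it does in [11, (3.30), (3.31)] and in [6, Theorem 3]. Formula (3.12) of [11] has to be read in the same way. With $\delta>0$ under the root, the denominator would be negative and arbitrary noise would be allowed. This would include $v=-\Phi x$, for which $y=0$ carries no information about $S$.

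**Remark 3.4** The decay is used only in (3.6). Let $x\ne0$ be any block $K$-sparse signal, and take $z=K$ and $\kappa=\sqrt{1+K/N}$ in the proof. The same conclusions then follow from

$$\delta_{NK+1}<\frac1{\sqrt{1+K/N}},\qquad \min_{i\in S}\|x[i]\|_2>\frac{2\epsilon}{1-\delta_{NK+1}\sqrt{1+K/N}}.$$

For $\epsilon=0$, this reproves the sufficiency of the sharp conditions of Mo [9] and of Chen and Ge [10]. The case $s^{-2}-1\ge|S|/N$ of the theorem, for which [11] appeals to [10], accordingly needs no separate argument.

**Remark 3.5** The quantities $p$ and $q$ in Lemma 3.1 are the norms of disjoint parts of the single vector $h-g$. Estimating each by the block-RIP would give the factor $1+\sqrt{\tau/N}$, which corresponds to the older bounds in [7, 8]. Estimating $p^2+q^2$ at once gives $\sqrt{1+\tau/N}$. This is why the identity (1.4) can be dispensed with.
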